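# The Cost of Not Knowing an Adviser's Career Concerns

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukyanov, Vlasova and Ziskelevich show that a payment after failure removes an adviser's reputational caution. Its cost does not depend on the organization's stakes, but it must be tuned to the weight the adviser puts on reputation. This paper makes that weight private in their linear-signal model and lets the stakes $\Lambda$ grow. It considers all mechanisms in which the informed adviser sends one message, pay is nonnegative, and disclosure of the message does not depend on the project's outcome. If failure costs the organization more than success earns, no such mechanism obtains efficient advice at finite cost. The least agency cost is then asymptotic to an explicit constant times $\log\Lambda$. Efficient advice is an equilibrium at a cost independent of $\Lambda$ if success earns at least as much as failure costs. The same is true, for any interior efficient threshold, if the adviser may file a reservation that is published only after a failure.

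## 1 Introduction

Two engineers are equally confident about a design. One expects to retire from the firm, while the other is about to look for a new job. A guarantee large enough to make the second approve a marginal design will make the first approve a bad one. Their employer cannot tell them apart.

Lukyanov, Vlasova and Ziskelevich (2025), henceforth LVZ, solve the employer's problem when it can. An adviser who recommends a marginal project is judged together with more confident advisers, so she expects to lose reputation. The cheapest compensation is a payment after failure. It is proportional to her career weight $\gamma$ and independent of the project's value, so even an organization with enormous stakes obtains efficient advice at bounded cost.

Can a better mechanism keep that guarantee when $\gamma$ is private? There is reason for hope, because the organization can change the reputational loss as well as compensate it. If it announces that a project was approved only narrowly, the marginal adviser loses little, and it matters little how much she minds.

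The main result shows that announcements help a great deal but cannot finish the job. Suppose failure costs the organization more than success earns. The adviser sends one message after learning her weight and her confidence. The organization may use arbitrary nonnegative payments, random implementation, and any random disclosure that does not depend on the outcome. Then the least agency cost is
$$
\Big(\tfrac13\,m\,\beta\,\psi(c)+o(1)\Big)\log\Lambda .
$$
Here $m$ is the price of steeper incentives, $\beta$ measures the dispersion of $\gamma$, and $\psi(c)$ is the sensitivity of reputation to the outcome of a marginal project. All three are explicit.

The logarithm comes from repeated imitation. Whatever compensates a career-minded adviser slightly above the margin attracts a less career-minded adviser at the margin. To keep her out, pay must become more sensitive to the outcome, by a fixed amount on average each time the distance from the margin doubles. Accurate decisions require many doublings.

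Two examples mark the limits of the bound. It disappears when success earns at least as much as failure costs. It also disappears when the adviser can file a reservation that is opened only after failure. The latter is failure protection paid in reputation, so its value scales with $\gamma$ automatically.

The lower bounds hold in every equilibrium. The constructions exhibit an equilibrium and do not claim uniqueness.

### Related literature

The paper draws on three literatures. The first studies career concerns in investment and advice. Downside protection appears in Holmström and Ricart i Costa (1986) and Caruana and Celentani (2002). Ottaviani and Sørensen (2006) use the linear signal family to study reputational reporting. The model and the known-weight benchmark used here are those of LVZ.

The second studies forecasters with a private stake in the decision (Boutilier, 2012; Wüthrich, York and Parkes, 2023). The closest paper is Cowgill (2026). He prices the curvature that truthful reporting forces on an agent's utility. Under density bounds, he finds that private stakes in a range of width $\Delta$ cost order $\Delta^{2/3}$, even with random approval. In the present units that is $\Lambda^{1/3}$, so the exponent in Proposition 1 below is not new. In those papers the private stake is exogenous. Here it is a private weight times a market belief, which the designer controls subject to Bayes' rule. The contribution is to determine how much that control is worth.

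The third concerns disclosure. Bénabou and Tirole (2006) and Frankel and Kartik (2019) study heterogeneous incentives to signal, and Prat (2005) distinguishes transparency about actions from transparency about consequences. My lower bound attaches a multiplier to Bayes' rule, as in persuasion duality (Kolotilin, Corrao and Wolitzky, 2025). The matching mechanism uses noise to discipline reports, as in Goltsman, Hörner, Pavlov and Squintani (2009). It also uses rare implementation with rescaled payments, as in Chen, Kash, Ruberry and Shnayder (2014).

Section 2 gives the model and Section 3 examines the LVZ contracts. Section 4 states the logarithmic law and Section 5 the exceptions. Section 6 gives an example and Section 7 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 Information

A project is good ($\omega=1$) or bad ($\omega=0$) with equal probability. Independently, the adviser's precision $\theta$ is $h$ with probability $\rho\in(0,1)$ and $l$ otherwise, where $0\le l<h<1$. Nobody observes $\theta$. The adviser sees a signal $\xi\in[0,1]$ with density $1+\theta(2\xi-1)$ if the project is good and $1-\theta(2\xi-1)$ if it is bad.

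Put $b=\mathbb E\theta$. Her confidence $p=\Pr(\omega=1\mid\xi)$ is uniform on
$$[\underline c,\overline c]=\Big[\frac{1-b}2,\frac{1+b}2\Big].$$

She also privately knows her career weight $\gamma$, which is independent of $(\theta,\omega,\xi)$. Its distribution is nondegenerate and has compact support in $(0,\infty)$, with minimum $\underline\gamma$ and maximum $\overline\gamma$. This is the only change to the primitives of LVZ.

### 2.2 Outcomes and payoffs

A launched project earns the organization $G=(1-c)\Lambda$ if it is good and loses $L=c\Lambda$ if it is bad. An unlaunched project yields zero, and its quality is never observed. The efficient threshold $c\in(\underline c,\overline c)$ is fixed. Thus $L>G$ means $c>1/2$. Write
$$x=p-c,\qquad \bar p=\mathbb E[p\mid p\ge c]>\tfrac12 .$$

The adviser has an aligned material stake, so a launch gives her $sx$ in expectation, with $s>0$ fixed. She is risk neutral. She also values her pay and $\gamma$ times the market's posterior probability that $\theta=h$. As in LVZ, participation does not bind.

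### 2.3 Timing and equilibrium

The organization commits to a mechanism. The adviser, knowing $(\gamma,p)$, sends one message. The message determines a launch probability, nonnegative payments after no launch, success and failure, and a possibly random public *label*. The market sees the launch decision, the outcome of a launch, and the label. Anything else it is told, including pay, counts as part of the label.

A mechanism is **outcome-blind** if its label is drawn without knowledge of the outcome. Publishing the message, hiding it and garbling it are all allowed.

In equilibrium every type best responds, and beliefs obey Bayes' rule on path. An *error* is a launch with $x<0$ or a rejection with $x>0$. Advice is *efficient* if errors have probability zero. The **agency cost** is the organization's shortfall from first-best surplus,
$$
\mathcal L=\Lambda\,\mathbb E[\,|x|\,;\text{error}\,]+W,
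$$
where $W$ is expected pay. Let $\mathcal L^*(\Lambda)$ be its infimum over outcome-blind mechanisms and their equilibria. All limits take $\Lambda\to\infty$ with the other primitives fixed.

## 3 Reputation and the original contracts

Put $k=\rho(1-\rho)(h-l)/b$ and
$$
r_+(q)=k\Big(1-\frac1{2q}\Big),\qquad r_-(q)=k\Big(1-\frac1{2(1-q)}\Big),
$$
$$
\psi(q)=r_+(q)-r_-(q)=\frac{k(q-\frac12)}{q(1-q)} .
$$
The function $\psi$ is strictly increasing.

**Lemma 1.** *Suppose the market's information is generated by $(\gamma,p)$ and independent randomization, and gives $p$ conditional mean $q$. Then reputation is $\rho$. If the market also learns of a success or a failure, reputation changes by $r_+(q)$ or $r_-(q)$, respectively. An adviser with confidence $p$ expects a change of $\psi(q)(p-q)$.*

Without labels and under efficient advice, the marginal adviser expects to lose $K=\psi(\bar p)(\bar p-c)>0$ by launching. An *LVZ contract* has a safe and a risky message, follows the advice, uses no labels, and pays $(t_S,t_+,t_-)$ after safety, success and failure. For known $\gamma$, Theorem 1 of LVZ shows that $(0,0,\gamma K/(1-c))$ is the cheapest such contract supporting efficient advice.

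**Proposition 1.** *With private $\gamma$, the least agency cost among LVZ contracts is $\Theta(\Lambda^{1/3})$. Among those with $t_+\le t_-$, which include pure failure protection, it is $\Theta(\Lambda)$.*

Failure protection corrects the average threshold but leaves thresholds dispersed. Compressing them requires steep pay, which is expensive under limited liability.

## 4 The least cost of advice

Define
$$
m=\frac c2+\mathbb E(p-c)_+=\frac c2+\frac{(\overline c-c)^2}{2b},
$$
and let $\beta>0$ solve
$$
\mathbb E\Big[\Big(\frac{2(\gamma-\underline\gamma)}{\beta}-1\Big)_+^2\Big]=1. \tag{1}
$$
The left side is continuous, falls from infinity to zero, and is strictly decreasing while positive. Hence $\beta$ exists and is unique.

**Theorem 1.** *If $L>G$, then*
$$
\lim_{\Lambda\to\infty}\frac{\mathcal L^*(\Lambda)}{\log\Lambda}=\frac{m\,\beta\,\psi(c)}3>0 .
$$
*In particular, no outcome-blind mechanism has an equilibrium with efficient advice and finite expected pay.*

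The second claim follows from the first, since such an equilibrium would have the same cost for every $\Lambda$. It holds however small the uncertainty about $\gamma$ is.

To see where the formula comes from, call the reputation that a message would cost the marginal adviser its *toll* $Z$. The marginal adviser with the lowest weight must not want to imitate type $(\gamma,c+x)$. This forces the slope of utility in confidence to rise by about
$$(\gamma-\underline\gamma)\int \frac{Z}{x^2}\,dx .$$
The market cannot underestimate confidence on average, so tolls are on average at least of order $\psi(c)x$. The integral therefore diverges logarithmically. Random implementation allows the organization to stop it at $x\approx\Lambda^{-1/3}$. Labels can shift tolls toward advisers who mind them less, and (1) gives the best such shift.

The mechanism attaining the constant is elaborate and makes large payments on rare events. The logarithmic order needs much less. Call a mechanism **plain** if each message leads to a sure launch or a sure rejection, the message itself is published, and payments are bounded. Plain mechanisms are outcome-blind.

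**Proposition 2.** *For every $c\in(\underline c,\overline c)$, some plain mechanism with $O(\log\Lambda)$ messages has an equilibrium with agency cost $O(\log\Lambda)$.*

The messages are grades of confidence whose widths halve as they approach the margin. Each higher grade carries one more bet on success.

## 5 When efficient advice has bounded cost

Theorem 1 assumes that $L>G$ and that disclosure is outcome-blind. Neither assumption can be dropped.

**Theorem 2.** *In each of the following cases, a mechanism that does not depend on $\Lambda$ has bounded payments and an equilibrium with efficient advice.*

*(a) If $L\le G$, a plain mechanism suffices. It uses two risky grades when $L<G$ and countably many when $L=G$.*

*(b) For every $c\in(\underline c,\overline c)$, three messages suffice: reject, launch with a reservation, and launch without one. Advice is followed, and the reservation is published only after a failure.*

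When $L<G$, the lower grade can have mean confidence exactly $1/2$. Its outcome then says nothing about ability, so $\gamma$ drops out of the launch decision.

In part (b), an adviser who files a reservation shares the credit for success with confident advisers but receives less blame for failure. With the right set of advisers filing, credit and blame cancel at $p=c$, and they do so for every $\gamma$. Money serves only to stop confident advisers from filing too.

The orders of the least agency cost are as follows.

| Instruments | $L>G$ | $L\le G$ |
|---|---|---|
| Failure protection alone | $\Lambda$ | $\Lambda$ |
| All LVZ contracts | $\Lambda^{1/3}$ | $\Lambda^{1/3}$ |
| All outcome-blind mechanisms | $\log\Lambda$ | bounded |
| Outcome-dependent disclosure | bounded | bounded |

## 6 Numerical illustration

Take the LVZ signal parameters $h=.8$, $l=.2$ and $\rho=1/2$. Let $c=.6$, and let $\gamma$ be $.8$ or $1.2$ with equal probability. Then $\psi(c)=.125$, $m=.3225$ and $\beta=.8(\sqrt2-1)$. The limit in Theorem 1 is about $.0045$. The theorem thus rules out a uniform bound without implying large costs at moderate stakes.

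In Theorem 2(b), advisers who file reservations have mean confidence $.64$. Success raises reputation from $.5$ to $.578$. Failure with a reservation lowers it to $.383$, compared with $.338$ under efficient advice without labels. The marginal adviser's expected reputation is exactly $.5$.

## 7 Conclusion

The bounded cost of failure protection depends on knowing what reputation is worth to the adviser. When that is private and losses exceed gains, no outcome-blind mechanism restores the bound. A reservation opened after failure does restore it.

Three limitations remain. The adviser acts once, as in LVZ, so the lower bound does not cover contracts chosen after she learns $\gamma$ but before she sees the project. The constructions use the distribution of $\gamma$ and may have other equilibria. Finally, the constant in Theorem 1 is derived only for the linear signal family.

# Appendix

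## A Reputation and the original contracts

**Proof of Lemma 1.** The signal is uniform under either precision, and $2\xi-1=(2p-1)/b$. Since $\rho(h-b)=kb$,
$$
\Pr(\theta=h,\omega=1\mid\gamma,p)=\rho p+k(p-\tfrac12),
$$
$$
\Pr(\theta=h,\omega=0\mid\gamma,p)=\rho(1-p)-k(p-\tfrac12).
$$
Conditioning on the market's information replaces $p$ by $q$. The two expressions sum to $\rho$. Dividing them by $q$ and $1-q$ gives $\rho+r_\pm(q)$. Finally, $pr_+(q)+(1-p)r_-(q)$ vanishes at $p=q$ and has slope $\psi(q)$. ∎

Subtract $\gamma\rho$ from the adviser's payoff. A message with launch probability $\alpha$ then gives her
$$
T(p)+\alpha sx+\gamma R(p), \tag{2}
$$
where expected pay $T$ and expected reputational change $R$ are affine in $p$. On $[0,1]$ we have $T\ge0$ and $|R|\le1$. The nonmonetary part of (2) is therefore at most $M=s+\overline\gamma$ in absolute value.

In an outcome-blind equilibrium, Lemma 1 gives, for almost every message sent,
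$$
R(p)=\mathbb E[\psi(q)(p-q);\text{launch}],\qquad |R|\le\alpha. \tag{3}
$$
Here $q$ is mean confidence given launch and the label, and the expectation is over that message's lottery. The toll is $Z=-R(c)$.

**Proof of Proposition 1.** For the lower bounds, consider equilibria with cost $o(\Lambda)$. The probability of error tends to zero, so the mean confidence $q$ of launched projects tends to $\bar p$. With $\Pi=t_+-t_-$, the gain from risky advice is
$$
D-\gamma\psi(q)(q-c)+\big(\Pi+s+\gamma\psi(q)\big)x
$$
for a constant $D$.

Now $\psi(q)(q-c)\to K>0$ and $\gamma$ is nondegenerate. So there is $\eta>0$ such that, for large $\Lambda$ and any $D$, the gain at $x=0$ has absolute value at least $\eta$ with probability at least $\eta$. The slope is at most $\Pi_++O(1)$. These advisers therefore err on an interval adjacent to $c$ of length at least a constant times $1/(1+\Pi_+)$.

Every adviser could give risky advice, so $W\ge\Pi_+/2-2M$. For some $\eta'>0$,
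$$
\mathcal L\ge\frac{\eta'\Lambda}{(1+\Pi_+)^2}+\frac{\Pi_+}2-2M .
$$
This is $\Omega(\Lambda^{1/3})$, and it rules out cost $o(\Lambda)$ when $\Pi\le0$.

Conversely, under $(c\Pi,\Pi,0)$ the gain is $\Pi x+O(1)$ for any beliefs, so errors have $|x|=O(1/\Pi)$. Taking $\Pi=\Lambda^{1/3}$ gives cost $O(\Lambda^{1/3})$. The zero contract costs $O(\Lambda)$. Under either contract, a belief $q\in[1/2,\overline c]$ induces upper cutoffs that are continuous in $q$ and launch with positive probability. The resulting mean lies in $[1/2,\overline c]$, so an equilibrium exists. ∎

## B The lower bound in Theorem 1

Write $n=\log\Lambda$ and define
$$
\nu=\max\Big\{\frac{\gamma-\underline\gamma}\beta,\frac12\Big\},\qquad w=2\nu^3-\nu^2\ge0 .
$$
Equation (1) says $\mathbb E(2\nu-1)^2=1$, that is,
$$
\mathbb E\nu^2=\mathbb E\nu. \tag{4}
$$

It suffices to consider equilibria with $\mathcal L=O(n)$. Then
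$$
W=O(n),\qquad \mathbb E[\,|x|;\text{error}\,]=O(n/\Lambda). \tag{5}
$$
Fix $0<\delta<\min\{\beta/2,\,m,\,\overline c-c\}$ and put $a=n\Lambda^{-1/3}$. Let $U(\gamma,p)$ be equilibrium utility, which is convex in $p$. All estimates are uniform in $\gamma$, with constants that may depend on $\delta$.

**Step 1: the price of slope.** Let $\bar T(p)$ be the supremum of $T(p)$ over messages. Then $|U-\bar T|\le M$, and each type is paid at least $\bar T-2M$. Thus, for every $\gamma$,
$$\mathbb E_pU(\gamma,p)\le W+3M .$$
Since $U$ is convex and at least $-M$, it is $O(n)$-Lipschitz in $p$ on a fixed neighborhood of $c$.

Let $\ell_1,\ell_2$ be the payoff lines (2) of optimal messages for types $(\gamma,c)$ and $(\gamma,c+\delta)$. Then $\ell_2-\ell_1=\Pi(\gamma)(p-t)$ for some $\Pi(\gamma)\ge0$ and $t\in[c,c+\delta]$. Limited liability gives $\ell_2(0)\ge-M$ and $\ell_1(1)\ge-M$. As $\mathbb Ep=1/2$,
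$$
\mathbb E_pU\ge\frac{\ell_1(0)+\ell_1(1)}2+\Pi(\gamma)\,\mathbb E(p-t)_+\ge(m-\delta)\Pi(\gamma)-M .
$$
Hence
$$
\Pi(\gamma)\le\bar\Pi:=\frac{W+4M}{m-\delta}. \tag{6}
$$

**Step 2: utility at the margin.** Consider types with $\gamma\le\underline\gamma+\delta$ and $-2\Lambda^{-1/3}\le x\le-\Lambda^{-1/3}$. They have probability of order $\Lambda^{-1/3}$. By (5), their average launch probability is $O(a)$. So some such type $(\gamma_0,p_0)$ sends a message satisfying (3) with $\alpha=O(a)$.

Every adviser can copy that message, so $U(\gamma,p_0)\ge U(\gamma_0,p_0)-O(a)$. The Lipschitz bound then gives, for all $\gamma$,
$$
U(\gamma,c)\ge U(\gamma_0,c)-O(a). \tag{7}
$$

**Step 3: tolls require slope.** Let $Z(\gamma,x)$ be the expected toll of the message sent by $(\gamma,c+x)$. Type $(\gamma_0,c)$ can imitate her. At points of differentiability,
$$
U(\gamma_0,c)\ge U(\gamma,c+x)-xU_p(\gamma,c+x)+(\gamma-\gamma_0)Z(\gamma,x).
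$$
Let $\sigma(x)=[U(\gamma,c+x)-U(\gamma,c)]/x$. By (7),
$$x^2\sigma'(x)\ge(\gamma-\gamma_0)Z(\gamma,x)-O(a).$$
On $[a,\delta]$, the function $\sigma$ is absolutely continuous and lies between the slopes of $\ell_1$ and $\ell_2$. Integration gives
$$
(\gamma-\gamma_0)\int_a^\delta\frac{Z(\gamma,x)}{x^2}\,dx\le\bar\Pi+O(1).
$$
If $w>0$, then $\gamma-\gamma_0\ge\beta\nu-\delta\ge(\beta-2\delta)\nu$. Also $\mathbb E[w/\nu]=\mathbb E\nu$ by (4). Therefore
$$
I:=\mathbb E_\gamma\Big[w\int_a^\delta\frac{Z(\gamma,x)}{x^2}\,dx\Big]\le\frac{(\bar\Pi+O(1))\,\mathbb E\nu}{\beta-2\delta}. \tag{8}
$$

**Step 4: Bayes' rule requires tolls.** Let $J$ be the event of a launch, and let $F=J\cap\{a\le x\le\delta\}$. On $J$ define
$$
y=q-c,\qquad e=\mathbb E[x_-\mid\text{label},J],\qquad X=x_++a,
$$
$$
Y=\mathbb E[X\mid\text{label},J]=y+e+a\ge a .
$$
Since $\psi$ is increasing, $\psi(q)y\ge\psi(c)y$. Confidence has density $1/b$, so (3) gives
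$$I\ge b\,\psi(c)\,\mathbb E[wy/x^2;F].$$
On $F$ we have $y/x^2\ge(Y-a)/X^2-e/a^2$. Moreover, $\mathbb E[a/X^2;F]=O(1)$, and $\mathbb E[e;J]=O(n/\Lambda)=o(a^2)$ by (5). As $\psi(c)>0$,
$$
I\ge b\,\psi(c)\,\mathbb E[wY/X^2;F]-O(1). \tag{9}
$$

For $\nu\ge1/2$ and $\zeta>0$, expansion verifies that
$$
(2\nu^3-\nu^2)\zeta+\frac1{\zeta^2}-\frac1\zeta-(3\nu^2-2\nu)=\frac{(\nu\zeta-1)^2\big((2\nu-1)\zeta+1\big)}{\zeta^2}\ge0 .
$$
Set $\zeta=Y/X$ and divide by $X$. Using first the adviser's own $\nu$ and then $\nu=1/2$ gives
$$
\frac{wY}{X^2}+\frac{X-Y}{Y^2}\ge\frac{3\nu^2-2\nu}X,\qquad \frac{X-Y}{Y^2}\ge-\frac1{4X}.
$$
Integrate the first inequality over $F$ and the second over $J\setminus F$. By the definition of $Y$, we have $\mathbb E[(X-Y)/Y^2;J]=0$. Hence
$$
\mathbb E\Big[\frac{wY}{X^2};F\Big]\ge\mathbb E\Big[\frac{3\nu^2-2\nu}X;F\Big]-\frac14\mathbb E\Big[\frac1X;J\setminus F\Big]. \tag{10}
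$$

By (5), errors with $|x|\ge a$ have probability $O(n/(\Lambda a))=o(a)$. Since $X\ge a$, they affect either term on the right by $o(1)$. The regions $|x|<a$ and $x>\delta$ contribute $O(1)$ to the last term. By independence and (4), the right side of (10) equals
$$
\frac{\mathbb E\nu}b\int_a^\delta\frac{dx}{x+a}+O(1)=\frac{\mathbb E\nu}{b}\Big(\frac13+o(1)\Big)n .
$$
Combining this with (6), (8) and (9) yields
$$
W\ge(m-\delta)(\beta-2\delta)\,\psi(c)\Big(\frac13+o(1)\Big)n .
$$
Letting $\delta\downarrow0$ proves the lower bound. ∎

## C The matching mechanism

The construction fixes candidate beliefs and builds a menu around them. A fixed-point argument then makes the beliefs correct.

**Step 1: parameters.** Write $\psi_0=\psi(c)>0$. For $q\ge c$ let
$$
z(q)=\psi(q)(q-c),\qquad \lambda(q)=\frac{\psi_0}k\Big(1+\frac1{(2q-1)(2c-1)}\Big).
$$
The function $\lambda$ is positive and strictly decreasing, and direct calculation gives $z(q)\lambda(q)=\psi(q)-\psi_0$. A launch under a label with mean $q$ therefore gives
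$$
R=\psi_0x-z(q)\big(1-\lambda(q)x\big). \tag{11}
$$
So a lottery over labels matters to the adviser only through the mean of the vector $P(q)=z(q)\,(1,\lambda(q))$.

Fix $\varepsilon>0$. Choose $d\in(0,\overline c-c)$ so small that $\lambda_*=\lambda(c+d)$ satisfies
$$
\lambda_{**}:=\lambda_*-\frac{\lambda(c)-\lambda_*}\varepsilon>\lambda(\bar p).
$$
Set
$$
\gamma_*=\underline\gamma-\varepsilon,\qquad N=(1+\varepsilon)^4(\beta+2\varepsilon)\psi_0,
$$
$$
Z_0=\Lambda^{-1/3},\qquad Z_1=n^{-1/8},\qquad \delta=n^{-1/4},\qquad H=n^{1/2}.
$$
Let $u_j=(1+\varepsilon)^{j-3}Z_0/\psi_0$. The labels are $A$, $B$, and the integers $j\ge0$ with $u_j\le4(1+\varepsilon)\delta$. Candidate means range over the box
$$
q_A\in\big[c+\tfrac d4,\,c+\tfrac{3d}4\big],\qquad q_B\in[\bar p,\overline c],\qquad q_j\in[c,\,c+(1+\varepsilon)u_j]. \tag{12}
$$
From now on $\Lambda$ is large, and estimates are uniform over this box.

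**Step 2: options.** The table lists expected pay before a common affine term is added in Step 5. The constant $C$ is large and fixed.

| Option | Launch probability | Label | Expected pay |
|---|---|---|---|
| $S$ | $1/\Lambda$ | $B$ | $-x-CZ_0$ |
| $S'$ | $\alpha_0=Z_0/z(q_B)$ | $B$ | $0$ |
| $Z\in[Z_0,Z_1]$ | $1$ | random | $T_Z$ |
| $A$ | $1$ | $A$ | $T_{Z_1}+H(x-\delta)$ |
| $B$ | $1$ | $B$ | $T_{Z_1}+H(x-\delta)+H(x-d)$ |

Here
$$
T_Z=\gamma_*(Z-Z_0)(1-\lambda_*x)+Nx\log(Z/Z_0).
$$
Call the options $Z$ *rungs*. Step 3 supplies lotteries under which rung $Z$ has $R=\psi_0x-Z(1-\lambda_*x)$. The derivative of its payoff in $Z$ is then
$$
Nx/Z-(\gamma-\gamma_*)(1-\lambda_*x).
$$
For $x\le0$ the best rung is $Z_0$. For $0\le x\le2\delta$ it is
$$
Z=\max\Big\{Z_0,\frac{Nx}{(\gamma-\gamma_*)(1-\lambda_*x)}\Big\}\ge\max\Big\{Z_0,\frac{(1+\varepsilon)^4\psi_0x}\nu\Big\}, \tag{13}
$$
because $\delta=o(Z_1)$ and $\gamma-\gamma_*\le(\beta+2\varepsilon)\nu$. For all $x\ge0$ the derivative is bounded below, so the best rung beats $Z_1$ by at most $O(1)$.

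The following payoff differences are strictly increasing in $x$:

- $S'$ over $S$: $x+CZ_0+O(Z_0)$, with the last term independent of $C$.
- Rung $Z_0$ over $S'$: $x\,[(1-\alpha_0)s+\gamma(\psi_0+\lambda_*Z_0-\alpha_0\psi(q_B))]$.
- $A$ over the best rung, for $x\ge0$: $H(x-\delta)+O(1)$.
- $B$ over $A$: $H(x-d)+O(1)$.

For $x<0$, both $A$ and $B$ are worse than rung $Z_1$, since $H\delta\to\infty$.

It follows that types with $x<0$ choose $S$ or $S'$, and choose $S'$ only if $x\ge-2CZ_0$. Types with $x>0$ choose a rung up to $\delta+O(1/H)$, then $A$ up to $d+O(1/H)$, and then $B$. Ties have probability zero.

**Step 3: lotteries.** Give a type who chooses a rung the *home label* $j$, defined as the least $j\ge0$ with $x\le\nu u_j$. By (12), $z(q_j)\le(1+\varepsilon)^2\psi_0u_j$. If $j\ge1$, then $u_j<(1+\varepsilon)x/\nu$. Whether $j=0$ or $j\ge1$, (13) gives
$$z(q_j)\le \frac Z{1+\varepsilon}.$$

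Announce $A$ or $B$ with probabilities $\pi_A,\pi_B$, and the home label otherwise, where
$$
\pi_A[P(q_A)-P(q_j)]+\pi_B[P(q_B)-P(q_j)]=Z(1,\lambda_*)-P(q_j). \tag{14}
$$
The vector on the right has first coordinate in $(0,Z]$ and slope
$$
\lambda_*-(\lambda(q_j)-\lambda_*)\frac{z(q_j)}{Z-z(q_j)}\in[\lambda_{**},\lambda_*].
$$
The bracketed vectors have positive first coordinates bounded away from zero. Their slopes are $\lambda(q_A)+o(1)$ and $\lambda(q_B)+o(1)$, which lie respectively above and below this interval by a fixed margin. So (14) has a unique solution, and it is nonnegative, continuous in beliefs, and $O(Z_1)=o(1)$.

By (11), this lottery delivers the required function $R$. Let the adviser report her type, and assign each report its best option and the corresponding lottery. Any false report yields the payoff of one of the listed options. Truthful reporting is therefore optimal.

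**Step 4: consistent beliefs.** The actual means under labels $A$ and $B$ tend to $c+d/2$ and $\bar p+d/2$, since all other users of those labels have vanishing mass. Both means lie in (12).

For label $j$, start with all types satisfying $\nu u_{j-1}<x\le\nu u_j$, where $u_{-1}=0$. The length of this interval is proportional to $\nu$. By (4), their mean $x$ is at most
$$u_j\,\mathbb E\nu^2/\mathbb E\nu=u_j .$$

Now remove those who do not choose a rung. If all removed types have $x>u_j$, the mean stays at most $u_j$. Otherwise $u_j\ge\delta-O(1/H)$, and every remaining type has $x\le\delta+O(1/H)\le(1+o(1))u_j$. The lotteries remove a further fraction $o(1)$ of each type. Hence, if label $j$ has positive probability, its mean lies in (12).

Map candidate means to actual means, allowing the whole interval for a label of probability zero. Each label's probability and first moment are continuous in the candidates, because ties are null. The correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives consistent beliefs.

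**Step 5: cost.** Put $\Pi=N\log(Z_1/Z_0)=(\frac13+o(1))Nn$. Uniformly for $p\in[0,1]$, each pay line in the table is $\kappa x+o(n)$ for some $\kappa\in[0,\Pi]$. The line $\kappa x+c\Pi(1-p)$ is nonnegative at $p=0$ and $p=1$. Adding a common term $c\Pi(1-p)+o(n)$ therefore makes every pay line nonnegative without changing any choice.

Every option launches with some probability $\alpha>0$. Its line $T$ can be delivered by paying $T(1)/\alpha$ after success, $T(0)/\alpha$ after failure, and nothing otherwise. Expected pay is at most
$$\Pi\,(\mathbb Ex_++c/2)+o(n)=m\Pi+o(n).$$
Errors arise only under $S$ and $S'$, and they cost $\Lambda\cdot O(1/\Lambda+Z_0^3)=O(1)$. Thus $\limsup\mathcal L^*/n\le mN/3$. Letting $\varepsilon\downarrow0$ completes the proof of Theorem 1. ∎

## D Public grades and reservations

**Proof of Proposition 2.** Let $x_j=2^{-j}(\overline c-c)$. Use risky grades $j=1,\dots,J$, and number the safe message $J+1$. Give message $j$ the pay line
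$$HJ+\sum_{i=j}^JH(x-x_i),$$
which is nonnegative for $p\in[0,1]$. Take candidate means $q_j\in[c,\min\{\overline c,c+3x_j\}]$.

By Lemma 1, the gain from $j$ over $j+1$ is the affine function
$$
H(x-x_j)+O(1)\,x+O(x_j),
$$
with constants independent of $H$, $j$, $J$, $\gamma$ and beliefs. For a large fixed $H$, it is increasing and crosses zero in $[.9x_j,1.1x_j]$. These crossings are ordered. So for each $\gamma$, grade $j$ is chosen on an interval that contains $[1.1x_j,1.8x_j]$ and lies in $[.9x_j,2.2x_j]$.

Actual means thus lie in the candidate box and vary continuously. Brouwer's theorem gives an equilibrium. Errors require $0<x\le1.1x_J$, so the cost is $O(J+\Lambda4^{-J})$. Take $J=\lceil\log_4\Lambda\rceil$. ∎

**Proof of Theorem 2(a).** First let $c=1/2$. Use the preceding grades for all $j\ge1$. Pay $H$ for the safe message, and give grade $j$ the pay line
$$H+\sum_{i\ge j}Hx_i(x-x_i).$$
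These lines are nonnegative and uniformly bounded, since $\sum_{i\ge1} x_i<1$. Now $\psi(q_j)=O(x_j)$, so the gain from $j$ over $j+1$ is
$$x_j\,[H(x-x_j)+O(1)x+O(x_j)].$$
The same crossing bounds apply.

As $j\to\infty$, the gain from grade $j$ over safety tends to $sx$. If $x>0$, some finite grade is best and beats this limit, so the adviser launches. If $x\le0$, the gains increase to $sx\le0$, so safety is optimal. Each actual mean depends continuously on at most three candidate means. The Schauder–Tychonoff theorem, applied to the product of the candidate intervals, gives an equilibrium.

Next let $c<1/2$. Since $c<1-c<\overline c$, there is $\eta>0$ with
$$c<1-c-2\eta,\qquad 1-c+2\eta<\overline c.$$
Use a low and a high risky grade. Pay $H$ for safety or the low grade. Give the high grade the pay line $H+H(p-\tau)$, where $|\tau-(1-c)|\le\eta$.

Take candidate means $1/2$ for the low grade and $q\in[\underline c,\overline c]$ for the high grade. The gain from the low grade over safety is $sx$. The gain from high over low is $H(p-\tau)+\gamma\psi(q)(p-q)$. For large $H$, it is increasing and crosses zero within $\eta/2$ of $\tau$. Advice is therefore efficient.

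The actual low-grade mean is below $1/2$ at the smallest $\tau$ and above $1/2$ at the largest. The difference between $q$ and the actual high-grade mean is negative at $q=\underline c$ and positive at $q=\overline c$. Both quantities are continuous in $(\tau,q)$. The Poincaré–Miranda theorem gives a pair at which both beliefs are correct. ∎

**Proof of Theorem 2(b).** The expression $c\,r_+(\bar p)+(1-c)r_-(q)$ is strictly decreasing in $q$. It equals $c[r_+(\bar p)-r_+(c)]>0$ at $q=c$ and $-K<0$ at $q=\bar p$. Let $q_R\in(c,\bar p)$ be its zero.

Define
$$t(\gamma)=\frac{H\tau+\gamma}{H+\gamma},$$
which is within $\overline\gamma/H$ of $\tau\in[0,1]$. Note that $2q_R-c\in(c,\overline c)$. For large $H$, the intermediate value theorem therefore gives $\tau$ near $2q_R-c$ such that every $t(\gamma)$ lies in $(c,\overline c)$ and
$$
\mathbb E[p\mid c\le p<t(\gamma)]=q_R .
$$

Let these types file a reservation, let higher types launch without one, and let lower types reject. Those who launch without a reservation have mean confidence $q_U>\bar p>q_R$. By Lemma 1, success changes reputation by $r_+(\bar p)$, while failure changes it by $r_-(q_R)$ or $r_-(q_U)$. Put
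$$\Delta=r_-(q_R)-r_-(q_U)>0 .$$

Pay the flat amount $\Delta H\tau$ for rejection or a reservation. For an unreserved launch, pay $\Delta H$ after success and nothing after failure.

By the definition of $q_R$, the gain from a reserved launch over rejection is
$$
\Big(s+\frac{\gamma\,r_+(\bar p)}{1-c}\Big)(p-c).
$$
The gain from an unreserved over a reserved launch is
$$
\Delta\,[Hp-H\tau-\gamma(1-p)]=\Delta(H+\gamma)\big(p-t(\gamma)\big).
$$
Both slopes are positive and $t(\gamma)>c$, so the proposed strategy is optimal. Projects are launched exactly when $p\ge c$. ∎

## References

Bénabou, R. and J. Tirole (2006). Incentives and prosocial behavior. *American Economic Review* 96.

Boutilier, C. (2012). Eliciting forecasts from self-interested experts: Scoring rules for decision makers. arXiv:1106.2489.

Caruana, G. and M. Celentani (2002). Career concerns and contingent compensation. CEMFI Working Paper 0205.

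Chen, Y., I. Kash, M. Ruberry and V. Shnayder (2014). Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation* 2.

Cowgill, B. (2026). Contracting for decision-relevant beliefs. arXiv:2609.23285.

Frankel, A. and N. Kartik (2019). Muddled information. *Journal of Political Economy* 127.

Goltsman, M., J. Hörner, G. Pavlov and F. Squintani (2009). Mediation, arbitration and negotiation. *Journal of Economic Theory* 144.

Holmström, B. and J. Ricart i Costa (1986). Managerial incentives and capital management. *Quarterly Journal of Economics* 101.

Kolotilin, A., R. Corrao and A. Wolitzky (2025). Persuasion and matching: Optimal productive transport. *Journal of Political Economy* 133.

Lukyanov, G., A. Vlasova and M. Ziskelevich (2025). Paying for failure in expert advice. arXiv:2508.19707, revised version.

Ottaviani, M. and P. N. Sørensen (2006). Professional advice. *Journal of Economic Theory* 126.

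Prat, A. (2005). The wrong kind of transparency. *American Economic Review* 95.

Wüthrich, M., M. York and D. C. Parkes (2023). Belief elicitation from agents with competing incentives. arXiv:2302.14122.
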